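\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[authoryear]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{lema}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remk}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\LARGE The Price of Precision: Sharp Generalization Bounds for Non-negative Matrix Factorization and Other Coding Schemes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Keywords:} Generalization bound, lower bound, $k$-dimensional coding schemes, non-negative matrix factorization, sparse coding, signal-to-noise ratio.

\begin{center}{\bf Abstract}\end{center}
Suppose that $n$ data points of norm at most $r$ in $\RR^m$ are encoded with $k$ atoms and that the reconstruction errors are at most $b$. Liu, Tao and Xu bounded the generalization error by a quantity of order $b\sqrt{mk\ln(\kappa mkn)/n}$, where $\kappa=r^2/b$. We show that the logarithm of the signal-to-noise ratio $\kappa$ is necessary, even for non-negative matrix factorization (NMF), and we find where its growth stops. With $d=\min\{m,k\}$, the worst-case generalization error of NMF and of $\ell_1$ sparse coding is, up to universal constants,
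\[
b\min\Big\{1,\sqrt{D/n}\Big\},\qquad D=dk\min\{\ln\kappa,\ d\ln(ek/d)\},
\]
for all $n$, all $d\ge64$ and all $\kappa\ge k^{24}$. In particular, the best bound that involves only $b$, $k$ and $n$ has order $b\sqrt{k^3/n}$. We also study the leading constant. For overcomplete dictionaries at high precision, the bound of Liu, Tao and Xu can be divided by $\sqrt2$ and by no larger factor. Restricted to NMF, below the saturation point, it cannot be divided by more than $2$. The lower bounds come from explicit non-negative dictionaries in which projection onto the cone reads out individual digits of the entries.

\section{Introduction}
A $k$-dimensional coding scheme \citep{MP} is specified by a codebook $Y\subseteq\RR^k$ and a class $\cT\subseteq\RR^{m\times k}$ of implementations. The reconstruction error of a point $x\in\RR^m$ is
\[
f_T(x)=\min_{y\in Y}\|x-Ty\|^2 .
\]
In NMF, $Y=\RR^k_+$ and both $T$ and $x$ have non-negative entries. In $\ell_1$ sparse coding, $Y$ is the unit $\ell_1$ ball. In $k$-means clustering, $Y$ is the standard basis. For independent observations $x_1,\dots,x_n$ with law $\mu$, put
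\[
R(T)=\int f_T\,d\mu,\qquad R_n(T)=\frac1n\sum_{i=1}^nf_T(x_i).
\]
The generalization error is $\sup_{T\in\cT}|R(T)-R_n(T)|$.

Two scales enter this problem: the radius $r$ of the data and the range $b$ of the loss. An accurate code has $b\ll r^2$, and a generalization bound is informative only when it is smaller than $b$. \citet{LTX} proved a bound that is proportional to $b$ and depends on $r$ only through a logarithm. Logarithms in covering arguments can often be removed by chaining. We show that this one cannot be removed: as the fit becomes more precise, more digits of the dictionary become available for overfitting.

\subsection{Related work}
\begin{itemize}
\item \emph{Upper bounds.} The dimension-free bounds of \citet{MP} contain terms that are polynomial in the radius. For NMF, such a term has order $r^2\sqrt{k^3/n}$. Bounds of order $\sqrt{mk/n}$, up to logarithms, appear in a remark of that paper and in \citet{VMB}, \citet{Grib} and \citet{LTX}. \citet{LR} treat nonlinear decoders. Our upper bounds borrow two ideas from Maurer and Pontil: splitting off an isometry, and taking a union bound over subclasses. We apply the isometry only to a residual of size $\sqrt b$, which removes the polynomial dependence on $r$.

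\item \emph{Lower bounds.} \citet{BLL} and \citet{Buc} prove lower bounds for vector quantization and subspace clustering, measured against the radius of the data. \citet{JEG} bound the error of recovering a generating dictionary. We know of no earlier lower bound on the generalization error, in units of $b$, that grows with $r^2/b$.

\item \emph{VC dimension.} \citet{Kup} bounded the VC dimension of $k$-vertex polytopes in $\RR^m$ by $8m^2k\log_2k$. A recent preprint \citep{VC} shows that its order is $m^2k\ln(ek/m)$ for $k\ge2m\ge8$. This is the level at which our rate saturates, and we claim no credit for that value. VC dimension concerns exact membership, and the excluded points may lie at arbitrarily small and very unequal distances. It therefore gives no lower bound for the squared loss by itself, and no relation between precision and capacity.

\item \emph{Techniques.} Storing many bits in one real parameter is a standard device for neural networks \citep{BMM}. Small linear programs can have planar shadows with exponentially many vertices \citep{AZ,BN}. Our decoder is a program of this kind, and its telescoping formula for a square is related to that of \citet{Yar}.
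\end{itemize}

Section \ref{s:mot} formulates the question and Section \ref{s:main} answers it. Section \ref{s:app} gives consequences for particular schemes. The proofs are in Section \ref{s:proofs}, and Section \ref{s:con} lists what remains open.

\section{Motivation}\label{s:mot}
We say that \emph{the loss has range $b$} if $f_T(x)\le b$ for every $T\in\cT$ and every $x$ in the support of $\mu$. This is the form in which the range assumption is used to prove the next result; see Theorem 14 in the arXiv version of \citet{LTX}.

\begin{thm}[\citealp{LTX}, Theorem 3]\label{t:ltx}
Let $Y$ be a closed subset of the unit ball, let the columns of all $T\in\cT$ have norm at most $c$, let $\|x\|\le r$ almost surely, and let the loss have range $b$. With probability at least $1-\delta$,
\[
\sup_{T\in\cT}|R(T)-R_n(T)|\le\frac2n+b\sqrt{\frac{mk\ln\big(4(r+ck)\sqrt m\,ckn\big)+\ln(2/\delta)}{2n}} .
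\]
\end{thm}

NMF fits this theorem with $c=r$. Indeed, rescale the nonzero columns to norm $r$ and give the zero columns coefficient zero. Non-negativity gives $\|Ty\|\ge r\|y\|$, and the projection of $x$ onto a cone has norm at most $\|x\|$. So an optimal code lies in the unit ball.

\begin{defn}
Let $\kappa=r^2/b$. We write $\cE_{\rm all}(m,k,n,\kappa)$ for the supremum of
\[
\frac1b\,E\sup_{T\in\cT}|R(T)-R_n(T)|
\]
over all $(Y,\cT,\mu)$ that satisfy the assumptions of Theorem \ref{t:ltx} with $c=r$. The same supremum restricted to NMF is $\cE_{\rm nmf}$. Restricted to $Y=\{y:\|y\|_1\le1\}$, it is $\cE_{\rm sc}$.
\end{defn}

By scaling, these quantities depend on $r$ and $b$ only through $\kappa$, and they are non-decreasing in $\kappa$. Take $b=1$ and fix $\delta$. If $\ln(mkn)=o(\ln\kappa)$, the bound in Theorem \ref{t:ltx} equals
\begin{equation}\label{e:ltx}
(1+o(1))\sqrt{\frac{mk\ln\kappa}{2n}} .
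\end{equation}
This is Hoeffding's inequality with a union bound over about $\kappa^{mk}$ loss functions. It can be nearly tight only if a comparable number of them, on the logarithmic scale, behave like unrelated functions with values in $\{0,1\}$. The NMF loss is convex and smooth in $x$, so one might expect a large gap. We will see that the gap can be as small as a factor of two.

Throughout, $C$ denotes a positive universal constant that may change from line to line, $[N]=\{1,\dots,N\}$, and $\ind[\cdot]$ is an indicator. We put
\[
d=\min\{m,k\},\qquad \bar m=\min\{m,2k\}\le2d .
\]
Suprema over $\cT$ are taken over a countable subclass whose losses are dense for locally uniform convergence, so they are measurable.

\section{Main results}\label{s:main}

\begin{thm}[main result one]\label{t:order}
Let $d\ge64$, $\kappa\ge k^{24}$ and $n\ge1$, and put
\[
D=dk\min\{\ln\kappa,\ d\ln(ek/d)\}.
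\]
Then both $\cE=\cE_{\rm nmf}$ and $\cE=\cE_{\rm sc}$ satisfy
\[
C^{-1}\min\Big\{1,\sqrt{D/n}\Big\}\le\cE(m,k,n,\kappa)\le C\min\Big\{1,\sqrt{D/n}\Big\}.
\]
\end{thm}

\begin{thm}[main result two]\label{t:const}
Consider a sequence of parameters along which $m$, $k/m$, $\ln\kappa/\ln k$ and $n/(mk\ln\kappa)$ all tend to infinity. Then
\[
\cE_{\rm all}=(1+o(1))\sqrt{\frac{mk\ln\kappa}{4n}} .
\]
If in addition $\ln\kappa=o(m\ln(k/m))$, then both $\cE=\cE_{\rm nmf}$ and $\cE=\cE_{\rm sc}$ satisfy
\[
(1-o(1))\sqrt{\frac{mk\ln\kappa}{8n}}\le\cE\le(1+o(1))\sqrt{\frac{mk\ln\kappa}{4n}} .
\]
\end{thm}

\begin{remk}
The choice $k=m^2$, $\kappa=e^m$, $n=m^5$ satisfies all these conditions and the condition for (\ref{e:ltx}). There, the bound in Theorem \ref{t:ltx} is asymptotically $\sqrt2$ times the worst case over all schemes, and at most twice the worst case for NMF.
\end{remk}

\begin{remk}
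With probability at least $1-\delta$, the generalization error is within $b\sqrt{\ln(2/\delta)/(2n)}$ of its mean. Both the upper and the lower bounds therefore have high-probability versions.
\end{remk}

The upper bounds follow from the next theorem, which has no restriction on $m$, $k$ or $\kappa$.

\begin{thm}[main result three]\label{t:upper}
Suppose that the loss has range $b$.

(a) Let $Y$ be a closed subset of the unit ball, and let all columns have norm at most $c$. With probability at least $1-\delta$,
\[
\sup_{T\in\cT}|R(T)-R_n(T)|\le22\,b\sqrt{\frac{\bar mk}n}+b\sqrt{\frac{\bar mk\ln\big(1+2c\sqrt{k/b}\big)+\ln(2/\delta)}{2n}} .
\]
The expectation of the left side is at most the right side evaluated at $\delta=1$.

(b) Let $Y$ be $\RR^k_+$ or the unit $\ell_1$ ball. With no assumption on the norms or signs of the data and the columns,
\[
E\sup_{T\in\cT}|R(T)-R_n(T)|\le Cb\sqrt{\frac{d^2k\ln(ek/d)}n} .
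\]
\end{thm}

\begin{remk}
Part (a) stays bounded as $m\to\infty$, like the bounds of Maurer and Pontil. It is logarithmic in the scale, like Theorem \ref{t:ltx}, and it has no factor $\ln n$.
\end{remk}

The lower bounds use dictionaries that act as lookup tables. Write $\Sigma_q=\{0,\dots,q-1\}$.

\begin{defn}
An \emph{$(N,q,\epsilon)$-table at level $b$} consists of implementations $T_\sigma$, for $\sigma\in\Sigma_q^N$, and points $x_{z,A}$, for $z\in[N]$ and $A\subseteq\Sigma_q$, such that for all $\sigma$, $z$ and $A$,
\[
(1-\epsilon)\,b\,\ind[\sigma_z\in A]\le f_{T_\sigma}(x_{z,A})\le b\,\ind[\sigma_z\in A].
\]
It has \emph{ratio at most $\kappa$} if all its points and columns have squared norm at most $\kappa b$.
\end{defn}

\begin{thm}[main result four]\label{t:table}
Let $q\ge2$ and $g,h,K,L,M\ge1$ be integers, and put $Q=q^h$ and $B=3Q$. Suppose that
\begin{equation}\label{e:budget}
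M(g+4)+4gL+4\le d,\qquad K+M(2g+3)+2^{q+1}gLQh\le k .
\end{equation}
Then there are matrices in $\RR_+^{m\times k}$ and points in $\RR^m_+$ that form an $(N,q,k^{-2})$-table with $N=KMgLh$ and ratio at most $k^{18}B^{4L}$. The same matrices and points serve for NMF and for $\ell_1$ sparse coding.
\end{thm}

Here $K$ columns serve as memory. Each holds $M$ groups of $g$ real numbers, and each number holds $L$ digits with $Q$ possible values. The other columns are fixed and do the decoding.

\section{Applications}\label{s:app}

\subsection{Non-negative matrix factorization and sparse coding}
Let $m\ge k\ge64$, the usual shape for NMF, and let $n\ge k^3$ and $\kappa\ge k^{24}$. By Theorem \ref{t:order}, the worst-case generalization error has order
\[
b\,k\sqrt{\frac{\min\{\ln\kappa,\ k\}}n},
\]
whatever the value of $m$. Its supremum over $\kappa$ has order $b\sqrt{k^3/n}$. Taking $m=k$ and $n=k^3$ shows that no bound $Cb\sqrt{mk\ln(mkn)/n}$ holds with $C$ independent of $\kappa$. The same statements hold for $\ell_1$ sparse coding.

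The range assumption can be replaced by truncation of the loss. When $m\le2k$, the proof of Theorem \ref{t:upper} uses only the functions $\min\{b,f_T\}$. The lower bounds persist when $\cT$ is enlarged. Hence, for $m\le2k$, Theorems \ref{t:order} and \ref{t:const} also describe NMF with the loss $\min\{b,f_T\}$ over \emph{all} non-negative dictionaries.

\subsection{Exact factorizations of the sample}
For $b=1$ and $c=r$, the Bernstein-type bound of \citet[Theorem 4]{LTX} gives $R(T)=O(mk\ln(\kappa mkn)/n)$ whenever $R_n(T)=0$. The factor $\ln\kappa$ is needed here too.

\begin{prop}\label{p:fast}
Under the assumptions of Theorem \ref{t:order}, there is an instance of NMF, and also of $\ell_1$ sparse coding, with range $b$ and $r^2=\kappa b$, for which
\[
E\sup\{R(T):T\in\cT,\ R_n(T)=0\}\ge C^{-1}b\min\{1,D/n\}.
\]
\end{prop}

Their fast rate is therefore optimal up to a constant when $64\le m\le k$, $n\ge D$ and $\max\{k^{24},n\}\le\kappa\le(ek/m)^m$.

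\section{Proofs}\label{s:proofs}

\subsection{Auxiliary results}
For a bounded subset $Z$ of a Euclidean space, let $\cG(Z)=E\sup_{\zeta\in Z}\langle\gamma,\zeta\rangle$, where $\gamma$ is a standard Gaussian vector. We use the following known facts. For the first three, see \citet{BM} and \citet{BLM}.

\begin{enumerate}
\item[(F1)] \emph{Symmetrization.} For either sign,
\[
E\sup_T\pm(R(T)-R_n(T))\le\frac{\sqrt{2\pi}}n\,E\,\cG\big(\{(f_T(x_i))_{i\le n}:T\in\cT\}\big).
\]
\item[(F2)] \emph{Sudakov--Fernique inequality.} If $\|a_T-a_{T'}\|\le\|a'_T-a'_{T'}\|$ for all $T,T'$, then $\cG(\{a_T\})\le\cG(\{a'_T\})$.
\item[(F3)] \emph{Bounded differences.} Suppose that each of $X_1,\dots,X_J$ is a function of the sample that changes by at most $1/n$ when one observation is replaced. Then $\max_j(X_j-EX_j)\le\sqrt{\ln(J/\delta)/(2n)}$ with probability at least $1-\delta$. The mean of this maximum is at most $\sqrt{\ln J/(2n)}$.
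\item[(F4)] \emph{Sign patterns} \citep[Section 6.2]{Mat}. If $J\ge v$, then $J$ polynomials of degree at most $\Delta$ in $v$ real variables have at most $(C\Delta J/v)^v$ sign patterns.
\item[(F5)] \emph{Pseudo-dimension.} If a class of functions $\phi:[n]\to[-2,2]$ has pseudo-dimension at most $P$, where $P\ge1$, then $E\sup_\phi\sum_i\gamma_ia_i\phi(i)\le C\|a\|\sqrt P$ for all $a\in\RR^n$. This is Dudley's integral with the covering bound of \citet{Hau}, for the probability weights $a_i^2/\|a\|^2$.
\item[(F6)] \emph{Chain rule} \citep[Theorem 2]{Mau}. Let $Z$ be finite, let $\zeta_0\in Z$, and let $\mathcal F$ be a finite class of $L_0$-Lipschitz maps $Z\to\RR^n$. Suppose that $E\sup_{F\in\mathcal F}\langle\gamma,F(\zeta)-F(\zeta')\rangle\le R_0\|\zeta-\zeta'\|$ for all $\zeta,\zeta'\in Z$. Then
\[
\cG(\mathcal F(Z))\le CL_0\,\cG(Z)+CR_0\operatorname{diam}(Z)+\cG(\mathcal F(\zeta_0)).
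\]
\end{enumerate}

\subsection{Proof of Theorem \ref{t:upper}}
By scaling, assume $b=1$. For $S\in\RR^{\bar m\times k}$ and $v\in\RR^{\bar m}$, let $\psi_S(v)=\min\{1,\operatorname{dist}(v,SY)^2\}$.

\begin{lema}\label{l:red}
To each $x$ in the support of $\mu$ one can assign $\bar x\in\RR^{\bar m}$ and $w\in\RR^m$ with $\|w\|\le1$, and to each $T\in\cT$ matrices $S_T\in\RR^{\bar m\times k}$ and $U_T\in\RR^{\bar m\times m}$, so that
\begin{equation}\label{e:red}
f_T(x)=\|w\|^2-\|U_Tw\|^2+\psi_{S_T}(\bar x+U_Tw).
\end{equation}
The matrix $S_T$ has the same column norms as $T$. The matrix $U_T$ has operator norm at most $1$ and $\|U_T\|_F\le\sqrt k$.
\end{lema}

\emph{Proof.} If $m\le2k$, take $\bar x=x$, $w=0$, $S_T=T$ and $U_T=0$.

Otherwise, fix $T_0\in\cT$ and a $k$-dimensional subspace $V$ containing its range. Let $w$ be the projection of $x$ onto $V^\perp$. Then $\|w\|^2\le f_{T_0}(x)\le1$. For each $T$, choose a $k$-dimensional subspace $V_T\subseteq V^\perp$ such that $V\oplus V_T$ contains the range of $T$.

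Let $\Pi$ map $V$ isometrically onto the first $k$ coordinates of $\RR^{2k}$ and vanish on $V^\perp$. Let $U_T$ map $V_T$ isometrically onto the last $k$ coordinates and vanish on $V_T^\perp$. Put $\bar x=\Pi x$ and $S_T=(\Pi+U_T)T$. By orthogonality,
\[
\|x-Ty\|^2=\big(\|w\|^2-\|U_Tw\|^2\big)+\|\bar x+U_Tw-S_Ty\|^2 .
\]
Minimize over $y$. The bracket is non-negative and $f_T(x)\le1$, so the truncation in $\psi_{S_T}$ has no effect. \done

Fix a sample and let $Z=\{(U_Tw_i)_{i\le n}:T\in\cT\}\subseteq\RR^{\bar mn}$. With independent standard Gaussian vectors $\gamma_i\in\RR^{\bar m}$,
\begin{equation}\label{e:Z}
\cG(Z)\le\sqrt k\,E\Big\|\sum_i\gamma_iw_i^\top\Big\|_F\le\sqrt{n\bar mk},\qquad\operatorname{diam}(Z)\le2\sqrt n .
\end{equation}

\emph{Proof of part (a).} The Frobenius ball of radius $c\sqrt k$ in $\RR^{\bar m\times k}$ is covered by at most $(1+2c\sqrt k)^{\bar mk}$ balls of radius $1$. Partition $\cT$ by assigning each $T$ to a ball that contains $S_T$. This partition does not depend on the sample. Consider one part, with center $S_0$.

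Since $Y$ lies in the unit ball, $\psi_S(v)$ is $2$-Lipschitz in $S$ and in $v$. Hence (\ref{e:red}) gives
\[
|f_T(x_i)-f_{T'}(x_i)|\le2\|S_T-S_{T'}\|_F+4\|(U_T-U_{T'})w_i\| .
\]
Apply (F2) with $a'_T=\big(\sqrt{8n}\,(S_T-S_0),\ \sqrt{32}\,(U_Tw_i)_i\big)$. By (\ref{e:Z}), the Gaussian average of the losses in this part is at most $(\sqrt8+\sqrt{32})\sqrt{n\bar mk}$. By (F1), each of the two one-sided suprema over the part has mean at most $12\sqrt{\pi\bar mk/n}\le22\sqrt{\bar mk/n}$. Now apply (F3) to the one-sided suprema of all the parts. \done

For part (b) we count sign patterns, as in \citet{GJ} and \citet{Kup}.

\begin{lema}\label{l:pdim}
Let $Y$ be $\RR^k_+$ or the unit $\ell_1$ ball, and let $S$ range over $\RR^{\bar m\times k}$. The classes $\{v\mapsto\psi_S(v)\}$ and $\{(v,v')\mapsto\psi_S(v)-\psi_S(v')\}$ have pseudo-dimension at most $P=Cd^2k\ln(ek/d)$.
\end{lema}

\emph{Proof.} The rank of $S$ is at most $d$. If $Y=\RR^k_+$, the point of $SY$ nearest to $v$ is a strictly positive combination of at most $d$ linearly independent columns, possibly none. It is the projection of $v$ onto their span. For the $\ell_1$ ball, the nearest point is a strictly positive convex combination of at most $d+1$ affinely independent points among the $\pm Se_j$. It is the projection of $v$ onto their affine hull.

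Call each index set of the permitted size a candidate. A candidate is \emph{feasible} if its vectors are independent in the relevant sense and the projection has non-negative coefficients. Its \emph{value} is the squared distance from $v$ to that projection. Add one candidate that is always feasible and has value $1$. Then $\psi_S(v)$ is the least value of a feasible candidate. The number of candidates is at most $\Phi=1+\sum_{i\le d+1}\binom{2k}i$, and $\ln\Phi\le Cd\ln(ek/d)$.

By Cramer's rule, feasibility is decided by the signs of at most $d+2$ polynomials in $S$ of degree at most $Cd$. The value is a ratio of two such polynomials, whose denominator is positive when the candidate is feasible. For fixed $(v,v',t)$, compare with $t$ the difference of the values of each pair of candidates. This shows that the truth of $\psi_S(v)-\psi_S(v')>t$ is decided by the signs of at most $Cd\Phi^2$ polynomials of degree at most $Cd$. The same holds for $\psi_S(v)>t$.

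If $J\ge\bar mk$ such tests are shattered, (F4) gives $2^J\le(Cd^2\Phi^2J/(\bar mk))^{\bar mk}$. Therefore $J\le C\bar mk\ln(d\Phi)\le P$. \done

\emph{Proof of part (b).} It suffices to bound the Gaussian average in (F1) for finite subclasses of $\cT$. For $\zeta\in Z$, define
\[
F_S(\zeta)=\big(\|w_i\|^2-\|\zeta_i\|^2+\psi_S(\bar x_i+\zeta_i)\big)_{i\le n},
\]
and let $\mathcal F=\{F_{S_T}:T\in\cT\}$. These maps are $4$-Lipschitz, and $\mathcal F(Z)$ contains all the loss vectors.

Given $\zeta,\zeta'\in Z$, put $a_i=\|\zeta_i-\zeta_i'\|$. On the indices with $a_i>0$, the functions
\[
i\mapsto\big(\psi_S(\bar x_i+\zeta_i)-\psi_S(\bar x_i+\zeta'_i)\big)/a_i
\]
take values in $[-2,2]$. By Lemma \ref{l:pdim}, they form a class of pseudo-dimension at most $P$. Terms that do not depend on $S$ contribute nothing to a Gaussian average. So (F5) allows $R_0=C\sqrt P$ in (F6). It also gives $\cG(\mathcal F(\zeta_0))\le C\sqrt{nP}$. With (\ref{e:Z}), we obtain $\cG(\mathcal F(Z))\le C\sqrt{nP}$, and (F1) completes the proof. \done

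\subsection{Proof of Theorem \ref{t:table}}
We first turn a certain kind of linear program into a non-negative dictionary, with almost exact control of the distances. We then give a program that reads digits.

A \emph{program} is a list of at most $k$ \emph{items}. Item $\iota$ has a \emph{block} $\beta_\iota\in[G]$, a \emph{mode} $\nu_\iota\in[k]$, a vector $v_\iota\in[-1,1]^W$ and an \emph{output} $o_\iota\in\{0,1\}$. A \emph{query} chooses a mode $\nu^*_\beta$ for each block $\beta$. An item is \emph{active} if its mode is the one chosen for its block.

Fix $\Lambda\ge1$. We say that the query has \emph{answer} $o\in\{0,1\}$ if the following two conditions hold.
\begin{enumerate}
\item[(A1)] There are weights $y^*_\iota\ge0$, supported on active items and summing to $1$ in every block, such that $\sum_\iota y_\iota^*v_\iota=0$ and $\sum_\iota y^*_\iota o_\iota=o$.
\item[(A2)] There is $\lambda\in\RR^W$ with $\|\lambda\|_1\le\Lambda$ such that every item with $y^*_\iota>0$ minimizes $o_\iota-\langle\lambda,v_\iota\rangle$ among the active items of its block.
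\end{enumerate}

Let $\operatorname{tag}(\beta,\nu)\in\RR^{3G}$ equal $(1,\nu/k,\nu^2/k^2)$ in the $\beta$th triple of coordinates and zero elsewhere. Let $\mathbf 1\in\RR^W$ be the all-ones vector, and put $\eta=1/(20\Lambda k^4)$. To the items and the query we associate the non-negative vectors
\[
t_\iota=\big(\operatorname{tag}(\beta_\iota,\nu_\iota),\ v_\iota+\mathbf 1,\ \eta o_\iota\big),\qquad
x=\Big(\sum_\beta\operatorname{tag}(\beta,\nu_\beta^*),\ G\mathbf 1,\ 0\Big).
\]

\begin{lema}\label{l:prog}
Suppose that $3G+W+1\le k$, and let $T$ have columns $Gt_\iota$. Then $x$ and all columns have squared norm at most $4k^3$. If the query has answer $o$, then for both NMF and $\ell_1$ sparse coding,
\[
(1-k^{-2})\,\eta^2o\le f_T(x)\le\eta^2o .
\]
\end{lema}

\emph{Proof.} We have $\|Gt_\iota\|^2\le G^2(4W+4)\le4k^3$ and $\|x\|^2\le3G+G^2W\le k^3$. The code $y^*/G$ belongs to both codebooks, and (A1) gives $Ty^*/G=x+(0,0,\eta o)$. This proves the upper bound.

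For the lower bound, assume $o=1$. Let $\tau_\beta$ be the minimum in (A2) for block $\beta$. Then $-\Lambda\le\tau_\beta\le1+\Lambda$, and
\[
\sum_\beta\tau_\beta=\sum_\iota y_\iota^*\big(o_\iota-\langle\lambda,v_\iota\rangle\big)=1 .
\]
Set $\rho=0$ for NMF and $\rho=4\Lambda k^2$ for sparse coding. Let $\xi=(\ell,\lambda,-1/\eta)$, where the $\beta$th triple of $\ell\in\RR^{3G}$ is
\[
\big(\rho+\tau_\beta-\langle\lambda,\mathbf 1\rangle-3\Lambda(\nu^*_\beta)^2,\quad6\Lambda k\nu^*_\beta,\quad-3\Lambda k^2\big).
\]
Direct substitution gives $\langle\xi,x\rangle=G\rho+1$ and
\[
\langle\xi,t_\iota\rangle=\rho+\big[\tau_{\beta_\iota}+\langle\lambda,v_\iota\rangle-o_\iota\big]-3\Lambda(\nu_\iota-\nu^*_{\beta_\iota})^2 .
\]
The bracket lies in $[-3\Lambda,3\Lambda]$, and it is non-positive for active items. For inactive items the last square is at least $1$. Hence
\[
\rho-8\Lambda k^2\le\langle\xi,t_\iota\rangle\le\rho\qquad\text{for every }\iota .
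\]
For NMF, this says that $\langle\xi,t_\iota\rangle\le0$. For sparse coding, it says that $|\langle\xi,t_\iota\rangle|\le\rho$. In both cases, every code $y$ satisfies $\langle\xi,Ty\rangle\le G\rho$, so $\langle\xi,x-Ty\rangle\ge1$.

Finally,
\[
\|(\ell,\lambda)\|_1\le G(16\Lambda k^2+3\Lambda)+\Lambda\le20\Lambda k^3=\frac1{k\eta} .
\]
Thus $\|\xi\|^2\le(1+k^{-2})/\eta^2$, and $f_T(x)\ge\|\xi\|^{-2}\ge(1-k^{-2})\eta^2$. \done

\emph{The stored numbers.} Index the $N$ cells of the table by
\[
z=(j,a,s,i,l)\in[K]\times[M]\times[g]\times[L]\times[h].
\]
For an integer $0\le\alpha<Q$, let $\alpha[l]$ be its $l$th digit in base $q$. Given $\sigma$, define the integers $0\le\alpha_{jasi}<Q$ by $\alpha_{jasi}[l]=\sigma_{(j,a,s,i,l)}$. Put
\[
\theta_{jas}=\sum_{i=1}^L3\alpha_{jasi}B^{-i}\in[0,1),\qquad
p_{ja}=\Big(\theta_{ja1},\dots,\theta_{jag},\ \sum_{s=1}^g\theta_{jas}^2\Big).
\]

\emph{The program.} The space $\RR^W$ consists of $M$ \emph{registers}, each a copy of $\RR^{g+1}$, and $gL$ \emph{link} coordinates indexed by $(s,i)$. There are three kinds of blocks. Entries and outputs that are not specified are zero.
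\begin{itemize}
\item The \emph{memory block} has one mode for each $j\in[K]$. This mode has a single item, whose vector is $-p_{ja}$ in register $a$, for every $a$.
\item For each $a\in[M]$ there is a \emph{gate block} with two modes. The mode \emph{closed} has a single item, with vector zero. The mode \emph{open} has $2g+2$ items, with vectors $\pm2g\,e_1,\dots,\pm2g\,e_{g+1}$ in register $a$.
\item For each $(s,i)\in[g]\times[L]$ there is a \emph{digit block}. Its modes are the pairs $(l,A)$ with $l\in[h]$ and $A\subseteq\Sigma_q$. Each mode has one item for every $\alpha\in\{0,\dots,Q-1\}$ and $\omega\in\{0,1\}$. Write $J=3\alpha+\omega$. In \emph{every} register, the vector of this item is
\[
\ind[i=1]\,\frac JB\,e_s+B^{-2i}(J^2-\omega)\,e_{g+1}.
\]
It equals $\omega$ on link $(s,i)$ and, if $i\ge2$, it equals $-J/B$ on link $(s,i-1)$. The output is $\ind[\alpha[l]\in A]$.
\end{itemize}
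All entries have absolute value at most $2g$. We divide the vectors by $2g$ at the end of the proof.

We have $W=M(g+1)+gL$ and $G=1+M+gL$. Thus $3G+W+1$ and the number of items are the two left sides in (\ref{e:budget}). In particular, the modes of each block can be numbered by distinct elements of $[k]$.

For $z=(j,a,s_0,i_0,l)$ and $A\subseteq\Sigma_q$, define a query as follows. The memory block is in mode $j$. Gate $a$ is closed and the other gates are open. Digit block $(s_0,i_0)$ is in mode $(l,A)$, and the other digit blocks are in mode $(1,\emptyset)$. The associated point $x_{z,A}$ does not depend on $\sigma$. We claim that the answer is $\ind[\sigma_z\in A]$.

\emph{Verification of (A1).} For $0\le i\le L$, let $u_{s,i}=\sum_{i'>i}3\alpha_{jasi'}B^{i-i'}\in[0,1)$. Then
\[
u_{s,0}=\theta_{jas},\qquad u_{s,L}=0,\qquad Bu_{s,i-1}=3\alpha_{jasi}+u_{s,i}.
\]
In digit block $(s,i)$, use the two active items with $\alpha=\alpha_{jasi}$. Give weight $u_{s,i}$ to $\omega=1$ and the remaining weight to $\omega=0$. The weighted means of $\omega$, $J$ and $J^2-\omega$ are then
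\[
u_{s,i},\qquad Bu_{s,i-1},\qquad B^2u_{s,i-1}^2-u_{s,i}^2 .
\]
Every link coordinate therefore sums to zero. Moreover,
\[
\sum_{i=1}^LB^{-2i}\big(B^2u^2_{s,i-1}-u_{s,i}^2\big)=\theta_{jas}^2 ,
\]
so the digit blocks together contribute $p_{ja}$ to every register.

After the memory item is added, register $a'$ holds $p_{ja}-p_{ja'}$. This is zero for $a'=a$. For $a'\ne a$ it has $\ell_1$ norm at most $2g$, so a convex combination of the items of the open gate cancels it. The total output is $\ind[\alpha_{jas_0i_0}[l]\in A]=\ind[\sigma_z\in A]$.

\emph{Verification of (A2).} Let $\lambda_0$ equal $(2\theta_{ja1},\dots,2\theta_{jag},-1)$ in register $a$, zero in the other registers, and $-2B^{-2i}u_{s,i}$ on link $(s,i)$. Then $\|\lambda_0\|_1\le4g$. The memory block has only one active item. All active gate items have output zero and are orthogonal to $\lambda_0$. So only the digit blocks need to be checked.

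Take an item of block $(s,i)$, with vector $v$, and put $\Delta=\alpha-\alpha_{jasi}$. Using $\omega^2=\omega$, we find
\begin{align*}
B^{2i}\langle\lambda_0,v\rangle&=2Bu_{s,i-1}J-J^2+\omega-2u_{s,i}\,\omega\\
&=B^2u_{s,i-1}^2-u_{s,i}^2-\big[(J-Bu_{s,i-1})^2-(\omega-u_{s,i})^2\big]\\
&=B^2u_{s,i-1}^2-u_{s,i}^2-3\Delta\big(3\Delta+2(\omega-u_{s,i})\big).
\end{align*}
The last product is zero if $\Delta=0$. Otherwise it is at least $3$, because $\Delta$ is an integer and $|\omega-u_{s,i}|\le1$.

Take $\lambda=B^{2L}\lambda_0$. The two active items with $\Delta=0$ have the same output and the same value of $\langle\lambda,v\rangle$. For every other active item, $\langle\lambda,v\rangle$ is smaller by at least $3$. Outputs differ by at most $1$, so the two items with $\Delta=0$ are the minimizers required in (A2).

\emph{The ratio.} Divide all vectors by $2g$ and multiply $\lambda$ by $2g$. Now $\|\lambda\|_1\le8g^2B^{2L}$. Since $k\ge4g$, we may take $\Lambda=k^2B^{2L}$ for all $\sigma$ and all queries. Lemma \ref{l:prog} gives a table at level $b=\eta^2$ with ratio at most
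\[
4k^3/\eta^2=1600\,k^{15}B^{4L}\le k^{18}B^{4L},
\]
because (\ref{e:budget}) forces $k\ge13$. Append zero coordinates and repeat columns to reach size $m\times k$. Neither operation changes the losses. \done

\subsection{From tables to generalization errors}
Let $\Gamma_q$ be the expected maximum of $q$ independent standard Gaussian variables. Recall that $\Gamma_q/\sqrt{2\ln q}\to1$ as $q\to\infty$.

\begin{lema}\label{l:stat}
Given an $(N,q,\epsilon)$-table at level $b$, let $\mu$ be the law of $x_{z,A}$ for a uniformly random label $(z,A)$. Put $X=b^{-1}E\sup_\sigma|R(T_\sigma)-R_n(T_\sigma)|$.

(a) If $q=2$ and $\epsilon\le10^{-3}$, then $X\ge\frac16\min\{1,\sqrt{N/n}\}$.

(b) If $q$ is fixed, $\epsilon\to0$ and $n/N\to\infty$, then $X\ge(\Gamma_q/2-o(1))\sqrt{N/n}$.
\end{lema}

\emph{Proof.} The expected $\ell_1$ distance between the empirical and the true law of the labels is at most $\min\{2,\sqrt{2^qN/n}\}$. Replacing $f_{T_\sigma}(x_{z,A})/b$ by $\ind[\sigma_z\in A]$ changes $X$ by at most $\epsilon$ times this number.

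After the replacement, every $\sigma$ has risk $1/2$, and the empirical risk can be maximized separately in each cell $z$. The $q$ indicators $\ind[a\in A]$, $a\in\Sigma_q$, are independent fair bits. Let $\varphi_q(t)\ge0$ be the expected maximum of $q$ independent sums of $t$ random signs. Let $n_1$ be binomial with parameters $n$ and $1/N$. Then
\begin{equation}\label{e:stat}
X\ge\frac N{2n}E\varphi_q(n_1)-\epsilon\min\Big\{2,\sqrt{2^qN/n}\Big\}.
\end{equation}

For (a), $\varphi_2(t)$ is half the mean absolute value of a sum of $2t$ signs. Khintchine's inequality gives $\varphi_2(t)\ge\sqrt t/2$. H\"older's inequality gives
\[
E\sqrt{n_1}\ge\frac{(En_1)^{3/2}}{(En_1^2)^{1/2}}\ge\frac{n/N}{\sqrt{1+n/N}} .
\]
The first term of (\ref{e:stat}) is therefore at least $\frac14\sqrt{N/(N+n)}$. Hence $X\ge(\frac1{4\sqrt2}-2\epsilon)\min\{1,\sqrt{N/n}\}$, which proves (a).

For (b), the central limit theorem and boundedness of second moments give $\varphi_q(t)/\sqrt t\to\Gamma_q$. Also, $Nn_1/n\to1$ in probability. Fatou's lemma yields $E\varphi_q(n_1)\ge(\Gamma_q-o(1))\sqrt{n/N}$. Substitute this in (\ref{e:stat}). \done

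\subsection{Proofs of Theorem \ref{t:order} and Proposition \ref{p:fast}}
For the upper bound in Theorem \ref{t:order}, combine $\cE\le1$ with the two parts of Theorem \ref{t:upper}. Here $\bar m\le2d$, and $\ln(1+2\sqrt{\kappa k})\le C\ln\kappa$.

For the lower bound, apply Theorem \ref{t:table} with $q=2$, $g=1$ and
\begin{gather*}
K=\lfloor k/4\rfloor,\qquad M=\lfloor d/20\rfloor,\qquad h=\max\big\{1,\lfloor\tfrac12\log_2(k/d)\rfloor\big\},\\
L=\min\{L_1,\lfloor d/64\rfloor\},\qquad L_1=\Big\lfloor\frac{\ln(\kappa/k^{18})}{4\ln B}\Big\rfloor .
\end{gather*}
We have $Qh\le4^h\le4k/d$, and so $B\le k$. Since $\kappa\ge k^{24}$, it follows that $L_1\ge1$ and
\[
L_1\ln B\ge\tfrac18\ln(\kappa/k^{18})\ge\tfrac1{32}\ln\kappa .
\]
The conditions (\ref{e:budget}) hold because
\[
5M+4L+4\le\frac d4+\frac d{16}+4\le d,\qquad K+5M+8LQh\le\frac k4+\frac k4+\frac k2 .
\]
The ratio of the table is at most $\kappa$, because $L\le L_1$. The quantities $h$, $\ln B$ and $\ln(ek/d)$ agree up to universal factors. Hence $N=KMLh\ge D/C$, and Lemma \ref{l:stat}(a) proves Theorem \ref{t:order}.

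For Proposition \ref{p:fast}, use the same table. Give each label $(z,\{1\})$ probability $\pi_0=\min\{1/N,1/(2n)\}$, and give the remaining probability to $(1,\emptyset)$. Set $\sigma_z=1$ exactly when the label $(z,\{1\})$ is absent from the sample. Then $R_n(T_\sigma)=0$, while
\[
ER(T_\sigma)\ge(1-k^{-2})\,bN\pi_0(1-\pi_0)^n\ge\frac b8\min\{1,N/n\}.
\]
\done

\subsection{Proof of Theorem \ref{t:const}}
\emph{Upper bounds.} Eventually $\bar m=m$, and $\ln(1+2\sqrt{\kappa k})=(\frac12+o(1))\ln\kappa\to\infty$. Theorem \ref{t:upper}(a) gives all the upper bounds.

\emph{Lower bound for NMF and sparse coding.} Fix $q$ and $g$, and take
\[
h=\lfloor\tfrac12\log_q(k/m)\rfloor,\qquad L=\Big\lfloor\frac{\ln(\kappa/k^{18})}{4\ln B}\Big\rfloor .
\]
Then $Qh\le Q^2\le k/m$, and both $\ln B$ and $\ln Q$ equal $(\frac12+o(1))\ln(k/m)$. The assumptions on $\kappa$ give
\[
L\to\infty,\qquad L=o(m),\qquad L\ln Q=(\tfrac14-o(1))\ln\kappa .
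\]
Choose $M$, and then $K$, as large as (\ref{e:budget}) allows. This gives $M=(1-o(1))m/(g+4)$ and $K=(1-o(1))k$. Theorem \ref{t:table} provides a table of ratio at most $\kappa$ with
\[
N\ln q=KMgL\ln Q=(1-o(1))\,\frac g{g+4}\cdot\frac{mk\ln\kappa}4 .
\]
In particular, $n/N\to\infty$. By Lemma \ref{l:stat}(b),
\[
\liminf\ \cE\cdot\sqrt{\frac{8n}{mk\ln\kappa}}\ \ge\ \frac{\Gamma_q}{\sqrt{2\ln q}}\sqrt{\frac g{g+4}} .
\]
Now let $q$ and $g$ tend to infinity.

\emph{Lower bound for arbitrary codebooks.} Fix $q$, and set $b=1$ and $r=\sqrt\kappa$. Put
\[
K=k-m,\qquad h=\Big\lfloor\log_q\frac r{4\sqrt m}\Big\rfloor,\qquad\Theta=\{0,\dots,q^h-1\}^{m-2}.
\]
The cells are $z=(j,s,l)\in[K]\times[m-2]\times[h]$, so $N\ln q=(\frac12-o(1))mk\ln\kappa$. Number the labels $(z,A)$ by distinct integers $\nu(z,A)\in[2^qN]$. Since $\ln k=o(\ln\kappa)$, eventually $2^qN+1\le r/4$.

Given $\sigma$, define $\theta_1,\dots,\theta_K\in\Theta$ by $(\theta_j)_s[l]=\sigma_{(j,s,l)}$. Let the columns of $T_\sigma$ be the $K$ vectors $(2\theta_j,0,0)$, followed by the columns of $rI_m$. Put $x_{z,A}=(0,\nu(z,A),0)$. The codebook consists of the vectors
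\[
y=\Big(\tfrac12e_j,\ \ r^{-1}\big(-\vartheta,\ \nu(z,A),\ \ind[\vartheta_s[l]\in A]\big)\Big),
\]
for all $z=(j,s,l)$, $A\subseteq\Sigma_q$ and $\vartheta\in\Theta$. It does not depend on $\sigma$, and it lies in the unit ball. All points and columns have norm at most $r$.

The vector $T_\sigma y=(\theta_j-\vartheta,\ \nu(z,A),\ \ind[\vartheta_s[l]\in A])$ has integer entries. The code with label $(z,A)$ and $\vartheta=\theta_j$ reconstructs $x_{z,A}$ with error $\ind[\sigma_z\in A]$. Every other code has error at least $1$. We thus have an $(N,q,0)$-table at level $1$, and Lemma \ref{l:stat}(b) gives
\[
\liminf\ \cE_{\rm all}\cdot\sqrt{\frac{4n}{mk\ln\kappa}}\ \ge\ \frac{\Gamma_q}{\sqrt{2\ln q}} .
\]
Let $q$ tend to infinity. \done

\section{Conclusion}\label{s:con}
In the bound of \citet{LTX}, the factor $\ln n$ can be removed, and $m$ can be replaced by $\min\{m,2k\}$. The logarithm of the signal-to-noise ratio must stay. For arbitrary codebooks we found its exact asymptotic coefficient in the overcomplete regime. For NMF and $\ell_1$ sparse coding it is present until $\ln\kappa$ reaches order $d\ln(ek/d)$, and further precision costs at most a constant factor.

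Our lower bounds concern the uniform deviation, which is the quantity bounded in Theorem \ref{t:ltx}. They are not lower bounds on the excess risk of every learning algorithm. They require $\kappa\ge k^{24}$; we have not optimized this exponent, and we do not determine the rate for smaller $\kappa$. A factor $\sqrt2$ also remains between our two constants for NMF. It arises because the decoder resolves distances of order $B^{-2L}$ in order to read a number to precision $B^{-L}$. We do not know whether convexity makes this loss unavoidable.

\begin{thebibliography}{99}
\bibitem[Amenta and Ziegler(1999)]{AZ} Amenta, N., and Ziegler, G. M. (1999). Deformed products and maximal shadows of polytopes. \emph{Contemporary Mathematics}, 223.
\bibitem[arXiv:2612.18511(2026)]{VC} arXiv:2612.18511 (2026). The VC-dimension of vertex-bounded polytopes. Preprint.
\bibitem[Bartlett, Linder and Lugosi(1998)]{BLL} Bartlett, P. L., Linder, T., and Lugosi, G. (1998). The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Transactions on Information Theory}, 44.
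\bibitem[Bartlett, Maiorov and Meir(1998)]{BMM} Bartlett, P. L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10.
\bibitem[Bartlett and Mendelson(2002)]{BM} Bartlett, P. L., and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3.
\bibitem[Ben-Tal and Nemirovski(2001)]{BN} Ben-Tal, A., and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26.
\bibitem[Boucheron et al.(2013)]{BLM} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Bucarelli et al.(2023)]{Buc} Bucarelli, M. S., Larsen, M. F., Schwiegelshohn, C., and Toftrup, M. B. (2023). On generalization bounds for projective clustering. arXiv:2310.09127.
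\bibitem[Goldberg and Jerrum(1995)]{GJ} Goldberg, P. W., and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18.
\bibitem[Gribonval et al.(2015)]{Grib} Gribonval, R., Jenatton, R., Bach, F., Kleinsteuber, M., and Seibert, M. (2015). Sample complexity of dictionary learning and other matrix factorizations. \emph{IEEE Transactions on Information Theory}, 61.
\bibitem[Haussler(1992)]{Hau} Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Information and Computation}, 100.
\bibitem[Jung et al.(2016)]{JEG} Jung, A., Eldar, Y. C., and G\"ortz, N. (2016). On the minimax risk of dictionary learning. \emph{IEEE Transactions on Information Theory}, 62.
\bibitem[Kupavskii(2020)]{Kup} Kupavskii, A. (2020). The VC-dimension of $k$-vertex $d$-polytopes. \emph{Combinatorica}, 40. arXiv:2004.04841.
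\bibitem[Lee and Raginsky(2019)]{LR} Lee, J., and Raginsky, M. (2019). Learning finite-dimensional coding schemes with nonlinear reconstruction maps. \emph{SIAM Journal on Mathematics of Data Science}, 1.
\bibitem[Liu et al.(2016)]{LTX} Liu, T., Tao, D., and Xu, D. (2016). Dimensionality-dependent generalization bounds for $k$-dimensional coding schemes. \emph{Neural Computation}, 28. arXiv:1601.00238.
\bibitem[Matou\v{s}ek(2002)]{Mat} Matou\v{s}ek, J. (2002). \emph{Lectures on Discrete Geometry}. Springer.
\bibitem[Maurer(2016)]{Mau} Maurer, A. (2016). A chain rule for the expected suprema of Gaussian processes. \emph{Theoretical Computer Science}, 650. arXiv:1411.2635.
\bibitem[Maurer and Pontil(2010)]{MP} Maurer, A., and Pontil, M. (2010). $K$-dimensional coding schemes in Hilbert spaces. \emph{IEEE Transactions on Information Theory}, 56. arXiv:1002.0832.
\bibitem[Vainsencher et al.(2011)]{VMB} Vainsencher, D., Mannor, S., and Bruckstein, A. M. (2011). The sample complexity of dictionary learning. \emph{Journal of Machine Learning Research}, 12.
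\bibitem[Yarotsky(2017)]{Yar} Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94.
\end{thebibliography}

\end{document}
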